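# On the Phase Transition of Visual Autoregressive Models: Quartic Hardness with Constant Entries and Matching Efficient Criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

A Visual Autoregressive ($\mathsf{VAR}$) model generates an $n\times n$ code map scale by scale, and direct evaluation costs $n^{4+o(1)}$ time. Let $d$ be the hidden dimension and let $R$ bound the matrix entries. For $d=O(\log n)$, [Ke, Li, Liang, Sha, Shi and Song, 2025] place the transition from almost quadratic to quartic time at $R=\Theta(\sqrt{\log n})$. Their lower bound assumes the Strong Exponential Time Hypothesis ($\mathsf{SETH}$), which recent preprints refute.

We show that hardness begins at constant $R$, and we locate a transition in $d$.

- On the negative side, for $R=O(1)$ and some $d=\log n/(\log\log\log n)^{1-o(1)}$, computing one output entry to additive error $1/2$ requires $n^{4-o(1)}$ time. We assume a hypothesis that is implied by $\mathsf{SETH}$, and also by the optimality of exhaustive search for decoding dense linear codes. For models with position embeddings, the Orthogonal Vectors Conjecture suffices.
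- On the positive side, for $R=O(1)$ and $d=o(\log n/\log\log\log n)$, the whole output can be computed to error $1/\mathrm{poly}(n)$ in $n^{2+o(1)}$ time. For numerically stable models with logits $o(\log n)$, this running time extends to every $d=n^{o(1)}$.

Each single layer of our hard models can be approximated in almost quadratic time. The hardness comes from composing them.

## 1 Introduction

The $\mathsf{VAR}$ model [TJY+24] builds an image from a pyramid of token maps, predicting each map from the coarser ones. Its last attention layer sees $\Theta(n^2)$ tokens and so dominates the cost of inference.

Ke et al. [KLL+25] formalize the model and state two theorems for $d=O(\log n)$ and error $1/\mathrm{poly}(n)$. Their Theorem 1.1 excludes time $n^{4-\Omega(1)}$ for $R=\Theta(\sqrt{\log n})$ under $\mathsf{SETH}$. Their Theorem 1.2 gives time $n^{2+o(1)}$ for $R=o(\sqrt{\log n})$. Both are derived from the single-layer results of Alman and Song [AS23].

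Three issues remain. First, the lower bound of [AS23] concerns arbitrary inputs, whereas all $\mathsf{VAR}$ tokens are generated from one initial token and $O(\log^3 n)$ weights. The argument in [KLL+25] does not show that hard inputs can arise. Second, their error induction loses a superconstant factor in each of $\Theta(\log n)$ layers, and the product need not be polynomial. Third, $\mathsf{SETH}$ is contradicted by the subexponential $k$-SAT algorithms of [Ope26, Gas26]. This leads to the following question.

> *Where does the transition lie for the model as a whole?*

Our contributions are as follows.

- **Computational Limits:** We make the model generate its own hard instance. The lower bound improves on [KLL+25] in the entry bound, the dimension, the error and the hypothesis at once.
- **Provably Efficient Criteria:** We give an algorithm that matches this bound in $d$, with the error controlled through all layers. We also give two criteria that allow much larger $d$.

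### 1.1 Our Results

Our first result uses the Succinct Inner Product Hypothesis ($\mathsf{SIPH}$), which we formulate in Section 4.1.

**Theorem 1.1** (Computational limits, informal version of Theorem 4.8). *There are an absolute constant $R$ and a function $d=\log n/(\log\log\log n)^{1-o(1)}$ with the following property. Assuming $\mathsf{SIPH}$, no algorithm computes a given output entry of the $\mathsf{VAR}$ model to additive error $1/2$ in time $n^{4-\Omega(1)}$. With position embeddings, the same holds under the Orthogonal Vectors Conjecture.*

Here $R$ bounds all weights, tokens, queries, keys and values. We use unnormalized logits, as [KLL+25] do. If logits are divided by $d$, as in [AS23], multiplying $W_Q$ and $W_K$ by $\sqrt d$ gives hardness at $R=O(\sqrt d)=o(\sqrt{\log n})$. So under $\mathsf{SIPH}$, Theorem 1.2 of [KLL+25] needs an additional assumption in either normalization.

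Our second result gives such assumptions. Let $B$ bound the absolute values of the logits.

**Theorem 1.2** (Efficient criteria, informal version of Theorem 5.5). *The $\mathsf{VAR}$ model can be approximated to error $1/\mathrm{poly}(n)$*

- *in time $n^{2+o(1)}$, if $R=O(1)$ and $d=o(\log n/\log\log\log n)$;*
- *in time $n^{4-\Omega(1)}$, if $d,R\le\mathrm{polylog}(n)$ and $B\le(\log n)^{1-\Omega(1)}$;*
- *in time $n^{2+o(1)}$, if $d=n^{o(1)}$, $R\le \mathrm{poly}(n)$, $B=o(\log n)$ and the model amplifies errors by at most $\mathrm{poly}(n)$.*

The first item matches the dimension in Theorem 1.1 up to a factor $(\log\log\log n)^{o(1)}$.

**Roadmap.** Section 2 reviews related work and Section 3 defines the model. Section 4 derives the lower bound from three lemmas, which are proved in the appendix. Section 5 gives the algorithms. Section 6 discusses limitations and Section 7 concludes.

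## 2 Related Work

### 2.1 Visual Generation Models

The closest work is [KLL+25], whose model we use. Circuit complexity bounds for $\mathsf{VAR}$ appear in [KLL+25b]. Expressivity and efficient criteria for FlowAR are studied in [CGK+25]. We know of no earlier reduction that encodes a fine-grained hard instance in the weights of a $\mathsf{VAR}$ model.

### 2.2 Fine-Grained Complexity of Attention

**Algorithms.** Polynomial approximation [AA22] gives almost linear time attention for logarithmic dimension and sublogarithmic logits [AS23]. Gupta et al. [GHS+25] and Huang and Chen [HC26] treat large entries in fixed dimension. Our algorithms use the method of [AS23] and the observation in [GHS+25] that rank can replace dimension.

**Lower bounds.** The bound of [AS23] was extended in [GHS+25] to constant unnormalized entries with $d=\Theta(\log n)$, and to very small dimension with polynomially large entries. Haverbeck et al. [HAP+26] obtain constant error, and Saha et al. [SXYY26] treat many heads and layers. These results take arbitrary tokens as input. None covers logits $o(\log n)$ in dimension $o(\log n)$, where one layer is easy.

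**Borrowed techniques.** Lemma 4.4 combines Rubinstein's protocol based on algebraic geometry codes [Rub18] with the pack, guess and square method of Williams [Wil18] and Chen [Che18]. Attention to fixed vectors replaces a feed-forward layer in [SGL+19]. Running a smooth nonlinearity at small amplitude to obtain identities and squares is standard; see [KL20]. Extrapolation by Blaschke products is classical.

## 3 Model Formulation

### 3.1 Notations

Tokens are row vectors, and $e_0,\dots,e_{d-1}$ is the standard basis. For a set $J$ of coordinates, $x(J)=\sum_{j\in J}x_j$. The norm $\|\cdot\|_\infty$ is the largest absolute entry, $\circ$ is the entrywise product, and exponentials are entrywise. We write $\log$ for the binary logarithm. All size parameters are assumed sufficiently large.

### 3.2 Stage 1: Token Maps Generation

**Definition 3.1** (Up-interpolation). Let $W:\mathbb R\to[0,1]$ be a piecewise cubic kernel. A token map $X$ of side $h$ is sent to the map $Y$ of side $h'$ given by
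$$Y_{i,j}=\sum_{s,t=-1}^{2}W(s)W(t)\,X_{\lfloor ih/h'\rfloor+s,\ \lfloor jh/h'\rfloor+t}.$$

The kernel, rounding and boundary rule are left open in [KLL+25]. We index from $0$ and treat entries outside the map as zero. Our lower bound uses the cubic B-spline, with $W(0)=2/3$, $W(\pm1)=1/6$ and $W(2)=0$. Our algorithms allow any kernel.

**Definition 3.2** (Attention). The *logits* of a token matrix $Z$ are the entries of $ZW_QW_K^\top Z^\top$. If $A$ is their exponential, then $\mathsf{Attn}(Z)=\mathrm{diag}(A\mathbf 1)^{-1}AZW_V$.

**Definition 3.3** ($\mathsf{VAR}$ transformer). Let $n=2^{K-1}$ and $Z_1=X_{\rm init}\in\mathbb R^{1\times d}$. Layer $k$ computes $X_k=\mathsf{Attn}_k(Z_k)$. The matrix $Z_{k+1}$ consists of a new map $X_{\rm init}$ of side $1$, together with every map of $X_k$ up-interpolated to twice its side. The output is $X_K$.

In the variant *with position embeddings*, a matrix given in the input is added to each $Z_k$. There are no position embeddings unless we say so.

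### 3.3 Stages 2 and 3: Reconstruction and Decoding

Stage 2 up-interpolates all maps of $X_K$ to side $n$, applies a common $3\times3$ convolution to each, and adds the results. Stage 3 is a fixed, constant-length sequence of $3\times3$ convolutions, attention layers and constant-factor up-interpolations, with $O(d)$ channels.

A model is *$R$-bounded*, for $R\ge1$, if all weights, embeddings, layer inputs, queries, keys and values have entries in $[-R,R]$. Its largest absolute logit $B$ is then $O(dR^2)$.

## 4 Computational Limits

Section 4.1 states the hypotheses. Section 4.2 presents the three parts of the reduction, and Section 4.3 combines them.

### 4.1 Hardness Hypotheses

For a parameter $m$, put $c=\lceil\log\log\log m\rceil$. A quantity is *mild* if it is at most $(\log m)^{o(1)}$. A *circuit* consists of layers of threshold gates, each reading the previous layer, with integer weights and thresholds of magnitude at most $m^2$.

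**Hypothesis 4.1** ($\mathsf{SIPH}$). *For no $\epsilon>0$ does a randomized $O(2^{(2-\epsilon)m})$ time algorithm solve the following problem. Given an integer $t$ and circuits $f,g:\{0,1\}^m\to\{0,1\}^{cm}$ of width at most $cm$ and depth at most $m^{1/3}$, decide whether $\langle f(u),g(u')\rangle\le t$ for some $u,u'$.*

**Hypothesis 4.2** (Orthogonal Vectors Conjecture, $\mathsf{OVC}$; see [Rub18]). *For every $\epsilon>0$ there is $C$ such that no randomized $O(N^{2-\epsilon})$ time algorithm decides whether two sets of $N$ vectors in $\{0,1\}^{C\log N}$ contain an orthogonal pair with one vector from each set.*

A succinct hypothesis is natural here, because the model itself has only $\mathrm{polylog}(n)$ parameters.

**Lemma 4.3.** *If $\mathsf{SIPH}$ fails, then one $\epsilon>0$ gives $O(2^{(1-\epsilon)v})$ time algorithms for both of the following:*

- *$k$-SAT on $v$ variables, for every constant $k$;*
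- *the nearest codeword problem for binary linear codes of dimension $v$ and length $Cv$, for every constant $C$.*

*Proof.* Take $v=2m$. For $k$-SAT, sparsify to $O(m)$ clauses [IPZ01] and split the variables in half [Wil05]. Let $f_i$ and $g_i$ indicate that the respective half fails to satisfy clause $i$, and set $t=0$.

For decoding, split the generator matrix into halves $G_1,G_2$, and let $y$ be the target. Put $a=uG_1$ and $b=u'G_2+y$ over $\mathbb F_2$. The inner product of $f(u)=(a,\mathbf 1-a)$ and $g(u')=(\mathbf 1-b,b)$ is the distance from the codeword to $y$. The parities can be computed in width $O(m)$ and depth $O(\log^2m)$ by the long division in Appendix A. ∎

Thus $\mathsf{SETH}$ implies $\mathsf{SIPH}$. The algorithm of [Gas26] takes $2^{O(L/\sqrt{\log L})}$ operations on bounded-width constraints of total width $L$. Our circuits may have more than $m^2$ wires, so applying it directly gives no saving. We know of no refutation of either hypothesis.

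### 4.2 Encoding, Generation and Detection

The first lemma creates a gap and lowers the dimension to $o(m)$.

**Lemma 4.4** (Encoding). *There are integers $r=\Theta(mc^6/\log\log m)$ and $\lambda=\Theta(m/\log\log m)$, and a mild $M\ge1$, with the following property. Given $t$, one can list in time $2^{o(m)}$ pairs of maps $\phi,\psi:\{0,1\}^{cm}\to\{-M,\dots,M\}^r$ such that for all $a,b$:*

- *every pair has $\langle\phi(a),\psi(b)\rangle\ge\lambda$;*
- *if $\langle a,b\rangle\le t$, some pair has $\langle\phi(a),\psi(b)\rangle=\lambda$;*
- *if $\langle a,b\rangle>t$, every pair has $\langle\phi(a),\psi(b)\rangle\ge10^5\lambda$.*

*Each map is given, with binary output, by a circuit of depth $O(\log^3m)$ and width $m$ times a mild factor.*

Fix these $r,\lambda,M$. Let $\kappa$ be the largest power of two below $c_0\lambda/(rM^3)$, where $c_0>0$ is a small absolute constant. Then $1/\kappa$ is mild.

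**Definition 4.5.** A matrix of $N$ tokens *carries* a set $\mathcal F\subseteq\{-M,\dots,M\}^{2r}$ if there are known linear maps $v:\mathbb R^d\to\mathbb R$ and $F:\mathbb R^d\to\mathbb R^{2r}$ with coefficients $O(1)$, and at most $N/10$ *active* tokens, such that:

- every inactive token $x$ has $|v(x)|\le2^{-r}$ and $\|F(x)\|_\infty\le2^{-r}$;
- every active token $x$ has $\omega_x\in[1/36,1]$ and $f_x\in\mathrm{conv}(\mathcal F)$ with $|v(x)-\omega_x|\le2^{-r}$ and $\|F(x)-\kappa\omega_xf_x\|_\infty=O(\kappa^2M^2)$;
- every member of $\mathcal F$ equals $f_x$ for some active $x$.

A *prefix* consists of the first $k$ layers of an $O(1)$-bounded transformer with $X_{\rm init}=e_0$, where $m/2\le k\le m/2+o(m)$ and $d=\Theta(r)$ is a power of two with $d\ge4r$. It carries $\mathcal F$ if $Z_{k+1}$ does.

The second lemma makes the model enumerate the outputs of a circuit.

**Lemma 4.6** (Generation). *Let $\Psi:\{0,1\}^m\to\{-M,\dots,M\}^{2r}$ be given by a circuit of depth $O(m^{1/3})$ and width $m$ times a mild factor. In time $\mathrm{poly}(m)$ one can construct a prefix that carries the image of $\Psi$.*

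The third lemma reads off the answer while keeping all entries bounded.

**Lemma 4.7** (Detection). *Suppose a given prefix carries $\{(\phi_u,\psi_u)\}_u$, where $\phi_u,\psi_u\in\mathbb Z^r$ and $\mu:=\min_{u,u'}\langle\phi_u,\psi_{u'}\rangle\ge\lambda$. One can distinguish $\mu=\lambda$ from $\mu\ge10^5\lambda$ in time $2^{m+o(m)}$ with $\mathrm{poly}(m)$ queries. Each query asks for one output entry, to error $1/2$, of an $O(1)$-bounded $\mathsf{VAR}$ model with the same $d$ and $n=2^{m/2+o(m)}$.*

The proofs are in Appendices A, B and C. All weights constructed there are rationals of $O(m)$ bits.

### 4.3 Computational Limits of $\mathsf{VAR}$ Models

**Theorem 4.8** (Formal version of Theorem 1.1). *There are an absolute constant $R$ and a dimension bound*
$$d=O\!\left(\frac{\log n\cdot(\log\log\log\log n)^6}{\log\log\log n}\right)$$
*such that the following holds for every $\epsilon>0$. Assuming $\mathsf{SIPH}$, no randomized $O(n^{4-\epsilon})$ time algorithm computes a given output entry of every $R$-bounded $\mathsf{VAR}$ transformer with $O(\log n)$-bit weights to additive error $1/2$.*

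*The same holds for the full model with any fixed decoder architecture, with $R$ depending only on that architecture. With position embeddings, both statements hold under $\mathsf{OVC}$.*

*Proof.* Suppose such an algorithm exists, with $\epsilon\le1$. Taking medians of $O(m)$ runs makes its failure probability $2^{-m}$.

Given $f,g,t$, consider each pair $(\phi,\psi)$ of Lemma 4.4. Apply Lemma 4.6 to $\Psi(u)=(\phi(f(u)),\psi(g(u)))$, and run the test of Lemma 4.7. Accept if some test reports $\mu=\lambda$. On a yes instance, some pair has $\mu=\lambda$. On a no instance, every pair has $\mu\ge10^5\lambda$. The total time is
$$2^{o(m)}\left(2^{m+o(m)}+2^{(4-\epsilon)(m/2+o(m))}\right)=2^{(2-\epsilon/2+o(1))m},$$
contradicting $\mathsf{SIPH}$. The bound on $d$ follows from $d=\Theta(r)$ and $\log n=\Theta(m)$.

For $\mathsf{OVC}$, pad the two sets to $\{a_u\}$ and $\{b_u\}$, each of size $2^m$ and dimension $cm$. This is possible for every constant $C$, since $c\to\infty$. Take $t=0$ and $k=\lceil m/2\rceil+2$ layers with zero weights. Let the position embedding write $(\kappa\phi(a_u),\kappa\psi(b_u),1)$ into coordinates $1,\dots,2r+1$ of $2^m$ distinct tokens of $Z_{k+1}$. With coordinate projections as $F$ and $v$, this prefix carries $\{(\phi(a_u),\psi(b_u))\}_u$. The rest of the argument is unchanged. ∎

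Adding zero coordinates extends the theorem to $d=\Theta(\log n)$. With Lemma 4.3, it therefore implies Theorem 1.1 of [KLL+25].

## 5 Provably Efficient Criteria

We use the real RAM, as in [AS23]. Section 5.1 bounds the cost of a layer, Section 5.2 controls the error, and Section 5.3 states the algorithms.

### 5.1 Running Time

**Lemma 5.1** (Low rank). *The input tokens of each layer lie in a subspace of dimension $\varrho=O(\min\{d,\log n\})$ that depends only on the weights and $X_{\rm init}$. This remains true if attention outputs are replaced by arbitrary linear combinations of the values. Bases of these subspaces, and all weights in these bases, can be computed in time $d^2\,\mathrm{polylog}(n)$.*

*Proof.* Take $U_1=\mathrm{span}(X_{\rm init})$ and $U_{k+1}=U_1+U_kW_V$, where $W_V$ belongs to layer $k$. Then $\dim U_k\le k$. Up-interpolation and summation preserve a subspace. A convolution maps a subspace of dimension $s$ into one of dimension at most $9s+1$, and there are $O(1)$ convolutions. Gaussian elimination gives the bases. ∎

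**Lemma 5.2** (One layer, following [AS23]). *Suppose that $N$ tokens are given in a basis of size $\varrho$, that their logits have magnitude at most $B+1$, and that $g\ge16(B+1)$ is an integer. Put $\epsilon(g)=(8(B+1)/g)^g$. The attention output can be computed, in the corresponding basis, with entrywise error at most $4\epsilon(g)\|ZW_V\|_\infty$ in time*
$$N\cdot\min\left\{N,\tbinom{\varrho+g}{g}\right\}\cdot\mathrm{poly}(\varrho,g).$$

*Proof.* On $[-B-1,B+1]$, the degree-$g$ Taylor polynomial of $\exp$ has relative error at most $e^{2(B+1)}(e(B+1)/g)^g\le\epsilon(g)\le1/2$. Using it changes each normalized weight by a factor $1\pm4\epsilon(g)$. We can evaluate it on all pairs. Alternatively, we can expand it into $\binom{\varrho+g}{g}$ monomials in the key coordinates, and sum each monomial over the keys once, with and without the value as a factor. ∎

### 5.2 Error Propagation Analysis

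**Lemma 5.3.** *There is $\Lambda=(2dRK)^{O(1)}$ with the following property for every $C>0$. Suppose that layer $K-j$ is evaluated with $\epsilon(g)\le n^{-C}\Lambda^{-j-1}$, and that decoder attention layers are evaluated as for $j=0$. Then all computed logits have magnitude at most $B+1$, and the final error is at most $n^{-C}$.*

*Proof.* On inputs with entries at most $2R$, logits and values are $(2dR)^{O(1)}$-Lipschitz in $\|\cdot\|_\infty$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Hence all layers, including up-interpolation, convolution and the Stage 2 sum, have a common Lipschitz bound $\Lambda_0=(2dRK)^{O(1)}$, which we take to bound the logit and value maps too.

An error made in layer $K-j$ passes through $2j+O(1)$ further layers. Let $\Lambda$ be a large fixed power of $2dRK\Lambda_0$. By induction over the layers, the accumulated error stays below $n^{-C}/\Lambda_0$. This also keeps the inputs, values and logits in the required ranges. ∎

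**Definition 5.4.** A model is *$\Gamma$-stable* if, for every $\delta\le1/\Gamma$, adding errors of size at most $\delta$ to all attention outputs changes every layer input and the final output by at most $\Gamma\delta$.

### 5.3 Existence of Fast Algorithms

**Theorem 5.5** (Formal version of Theorem 1.2). *Fix $C>0$. An $R$-bounded $\mathsf{VAR}$ model with logits bounded by $B$ can be evaluated to entrywise error $n^{-C}$ within the following times.*

1. *If $R\le\mathrm{polylog}(n)$, $B=O(\log n)$ and $d=o(\log n/\log\log\log n)$, the time is $n^{2+o(1)}$. This also holds with position embeddings.*
2. *If $d,R\le(\log n)^a$ and $B\le(\log n)^{1-b}$ for constants $a>0$ and $0<b<1$, the time is $O(n^{4-\epsilon})$ for some constant $\epsilon>0$.*
3. *If $d,R\le\mathrm{poly}(n)$, $B=o(\log n)$ and the model is $\mathrm{poly}(n)$-stable, the time is $n^{2+o(1)}d+n^{o(1)}d^2$.*

*Proof.* We work in the bases of Lemma 5.1 and convert the output in time $O(n^2d\varrho)$. The layers other than attention cost $n^{2+o(1)}$. With position embeddings, we use the standard basis and $\varrho=O(d)$.

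**Part 1.** Here $\Lambda^K=2^{O(\log n\log\log n)}$, so some $g=O(\log n\log\log n)$ satisfies Lemma 5.3. Write $\varrho=\log n/(f\log\log\log n)$ with $f\to\infty$. Then
$$\log\tbinom{\varrho+g}{\varrho}\le\varrho\log\big(e(1+g/\varrho)\big)=\varrho\cdot O(\log f+\log\log\log n)=o(\log n).$$

**Part 2.** In layer $K-j$ use $g_j=\lceil C'(j+\log n/\log\log n)\rceil$. Then $\epsilon(g_j)\le(\log n)^{-bg_j/2}$, which satisfies Lemma 5.3 for a large constant $C'$. Fix a small constant $\delta>0$. A layer with $j\ge\delta\log n$ has $O(n^{2-2\delta})$ tokens and costs $n^{4-4\delta+o(1)}$. Every other layer has $g_j\le2C'\delta\log n$. So $\binom{\varrho+g_j}{g_j}\le n^{O(\delta\log(1/\delta))}\le n$, and the layer costs at most $n^{3+o(1)}$.

**Part 3.** Write $B+1=\log n/f$ with $f\to\infty$, and take $g=\lceil\log n/\sqrt{\log f}\rceil$. Then $\epsilon(g)=n^{-\omega(1)}$. By stability and induction, all errors remain $n^{-\omega(1)}$ and all logits remain bounded by $B+1$. Since $g=o(\log n)$ and $\varrho=O(\log n)$, we have $\binom{\varrho+g}{g}=n^{o(1)}$. ∎

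## 6 Discussion

The lower bound is conditional, while the reduction and the algorithms are not. The hard models amplify errors deliberately, and Part 3 of Theorem 5.5 shows that this is necessary when $B=o(\log n)$. We make no claim about trained weights. Like [KLL+25], we omit sampling and feed-forward blocks from the transformer.

The boundary rule matters. If up-interpolation replicates border entries, every map in the transformer stays constant by induction. Each of its layers then has at most $K$ distinct tokens and is easy for every $R$. Thus any lower bound for the transformer needs a source of positional information. Theorem 4.8 shows that zero padding is enough.

## 7 Conclusion

We proved a conditional $n^{4-o(1)}$ lower bound for the whole $\mathsf{VAR}$ model, with constant entries, sublogarithmic dimension and constant error. Together with our algorithm, it places the transition for constant entries at $d=\log n/(\log\log\log n)^{1\pm o(1)}$. It remains open whether Part 2 of Theorem 5.5 can be improved to almost quadratic time.

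# Appendix

**Roadmap.** Appendix A proves the encoding lemma, Appendix B the generation lemma, and Appendix C the detection lemma.

## A Encoding

We use the following codes.

**Lemma A.1** ([SAK+01]; see [Rub18, Theorem 2.4]). *For every sufficiently large prime $q$ and every $k$, there are linear codes $\mathcal C,\mathcal C'\subseteq\mathbb F_{q^2}^{\ell}$ with $\ell=\Theta(k)$ such that:*

- *$\mathcal C$ has a linear encoder $\mathrm{Enc}:\mathbb F_{q^2}^k\to\mathcal C$ that copies the message to $k$ fixed positions;*
- *$y\circ y'\in\mathcal C'$ for all $y,y'\in\mathcal C$;*
- *$\mathcal C'$ has distance at least $\ell/10$;*
- *encoding and membership testing take polynomial time.*

*Proof of Lemma 4.4.*

**Part 1. Coding.** Put $h=\lceil\log\log m/c^2\rceil$, $T=c^3h$ and $k=\lceil cm/T\rceil$. Choose a prime $q\in(T,2T]$. Then $\ell=\Theta(m/\log\log m)$ and $\log q=O(c)$.

Pad $a$ and $b$ with zeros and split each into $T$ pieces of length $k$, indexed by $(g,j)$ with $1\le g\le c^3$ and $0\le j<h$. The word
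$$y(a,b)=\sum_{g,j}\mathrm{Enc}(a^{g,j})\circ\mathrm{Enc}(b^{g,j})$$
lies in $\mathcal C'$. Since $q>T$, its message positions hold integers in $[0,T]$ whose sum is $\langle a,b\rangle$.

**Part 2. Packing.** Fix a basis $1,\vartheta$ of $\mathbb F_{q^2}$ over $\mathbb F_q$ and a position $i$. Write $\mathrm{Enc}(a^{g,j})_i=\alpha_{g,j,0}+\alpha_{g,j,1}\vartheta$ with digits in $\{0,\dots,q-1\}$. Define $\beta_{g,j,e}$ from $b$ in the same way. With $P=2Tq^2$, define $U_i,V_i\in\mathbb Z^{c^3}$ by
$$U_{i,g}=\sum_{j,e}\alpha_{g,j,e}P^{3j+e},\qquad V_{i,g}=\sum_{j,e}\beta_{g,j,e}P^{3(h-1-j)+e}.$$

In $\langle U_i,V_i\rangle$, each power of $P$ receives at most $2T$ products smaller than $q^2$, so there are no carries. For $s\in\{0,1,2\}$, the digit at $P^{3(h-1)+s}$ is $\sum_{g,j}\sum_{e+e'=s}\alpha_{g,j,e}\beta_{g,j,e'}$. Let $\mathrm{dec}$ multiply these three digits by $1,\vartheta,\vartheta^2$ and add them in the field. Then $y(a,b)_i=\mathrm{dec}(\langle U_i,V_i\rangle)$. Moreover
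$$0\le\langle U_i,V_i\rangle<P^{6h}=2^{O(\log\log m/c)},$$
and this bound is mild.

**Part 3. The list.** Enumerate the integer vectors $\tau\in[0,P^{6h})^\ell$, of which there are $2^{O(m/c)}$. Keep $\tau$ if $(\mathrm{dec}\,\tau_i)_i$ belongs to $\mathcal C'$ and its message positions hold integers in $[0,T]$ with sum at most $t$.

Put $\lambda=\lfloor\ell/10^6\rfloor$. For each kept $\tau$, let $\phi(a)$ consist of $\lambda$ ones and the tensor squares of the vectors $(U_i,-\tau_i)$. Let $\psi(b)$ consist of $\lambda$ ones and the tensor squares of the vectors $(V_i,1)$. Then $r=\lambda+\ell(c^3+1)^2$, the entries are bounded by $M=P^{12h}$, and
$$\langle\phi(a),\psi(b)\rangle=\lambda+\sum_{i=1}^\ell\big(\langle U_i,V_i\rangle-\tau_i\big)^2 .$$

If $\langle a,b\rangle\le t$, the vector $\tau_i=\langle U_i,V_i\rangle$ is kept and the sum vanishes. Otherwise, every kept $\tau$ decodes to a codeword different from $y(a,b)$. At least $\ell/10\ge10^5\lambda$ of the squares are then positive integers.

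**Part 4. Circuits.** Each of the $O(cm)$ digits $\alpha$ is a linear form in $a$, with coefficients in $[0,q)$, reduced modulo $q$. In long division, each bit of the quotient and then of the remainder is a threshold function of $a$ and the bits already found. So one digit takes $O(\log m)$ gates and layers.

Process $m/\log m$ digits at a time, carrying the input and the finished digits along. This takes depth $O(c\log^2m)$ and width $O(c^2m)$. Each entry of $\phi$ then follows by schoolbook arithmetic with $\mathrm{poly}(T)$ gates, a mild number. The same applies to $\psi$. ∎

## B Generation

### B.1 Cells

*Map $b$* is the map that enters as $X_{\rm init}$ in $Z_b$. It has side $2^{k-b}$ at layer $k$. In a map of side at least $2$, the four tokens of each aligned $2\times2$ square are equal. We call such a square a *cell*. Along one axis, up-interpolation acts on cells by
$$y'_{2a}=\tfrac16y_{a-1}+\tfrac56y_a,\qquad y'_{2a+1}=\tfrac56y_a+\tfrac16y_{a+1}.\tag{1}$$

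Thus cell $a\in\mathbb Z^2$ has four *children* $2a+\beta$ with $\beta\in\{0,1\}^2$. Each child combines a $2\times2$ square of cells, its *stencil*. The parent has weight $25/36$, and the others have weights $5/36$, $5/36$ and $1/36$.

A constant map $y$ of side at least $2$ becomes $\omega y$, where $\omega=25/36$ on corner cells, $\omega=5/6$ on other border cells, and $\omega=1$ elsewhere. A map $y$ of side $1$ becomes $\frac49y$.

### B.2 A Machine on the Tree of Cells

For $z\in[-1,1]^w$ with $z_0=0$, define $\pi(z)=e^z/\langle e^z,\mathbf 1\rangle$ and $E(z)_j=w(\pi_j(z)-\pi_0(z))$. Then
$$E(z)_j=\frac{w\,(e^{z_j}-1)}{\langle e^z,\mathbf 1\rangle}=z_j\big(1+O(\|z\|_\infty)\big).\tag{2}$$

A *machine* has steps $(A_t,b_t)$ for $1\le t\le s$. Each $A_t\in\mathbb R^{w\times w}$ has columns of $\ell_1$ norm at most $2$, and $b_t$ maps $\{0,1\}^2$ to $[-1,1]^w$. All entries are dyadic with $O(w)$ bits. A *run* on $\beta_1,\dots,\beta_s$ is any sequence
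$$z^0=0,\qquad z^t=E(z^{t-1})A_t+b_t(\beta_t)+\xi^t,\qquad\|\xi^t\|_\infty\le2^{-w/2}.\tag{3}$$
Column $0$ of $A_t$ and coordinate $0$ of $b_t$ and $\xi^t$ are required to vanish.

**Lemma B.1.** *Suppose that $1\le s\le w^2$ and that all runs stay in $[-1,1]^w$. One can construct in time $\mathrm{poly}(w)$ an $O(1)$-bounded transformer with $s+O(w)$ layers and $d=\Theta(w)$, and linear maps $v,F$ that have coefficients $O(1)$ and vanish on $X_{\rm init}=e_0$. Its output has a set of live cells in map $1$ such that:*

- *up to error $2^{-w/2}$, each live cell has $v=1$ and $F=E(z^s)$ for some run, and every other token has $v=0$ and $F=0$;*
- *live cells form an $O(4^{-w})$ fraction of map $1$;*
- *for every $\beta_1,\dots,\beta_{s-1}$, some $2\times2$ square of live cells has all four runs starting with this string.*

*Proof.* Let $p=72w+O(1)$, where the constant provides the auxiliary anchors used below. Until the last output, only coordinates $0,\dots,p+1$ are used. We specify $S=W_QW_K^\top$ through the form $xSy^\top$, for a query token $x$ and a key token $y$. Unless stated otherwise, $W_V$ sends $e_0$ to $0$ and fixes the other basis vectors.

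**Part 1. Bounded weights.** Every $S$ below is a sum of $O(1)$ matrices of two kinds: matrices with column $\ell_1$ norms $O(p)$, and rank-one matrices with entries $O(p)$.

Let $H_0$ be a Hadamard matrix of order $p'\in[p+2,2p+4]$. A matrix of the first kind factors as $H_0(S^\top H_0/p')^\top$. A matrix of the second kind is a sum of $p'$ equal rank-one matrices with entries $O(1)$. Concatenating the factors gives $W_Q,W_K$ with entries $O(1)$ and $O(p)$ columns.

We take $d=\Theta(p)$ to be a sufficiently large power of two. The input tokens will have $\ell_1$ norm $O(1)$, so queries, keys and values have entries $O(1)$.

**Part 2. Ideal tokens.** To each actual token we attach an *ideal* token within $\ell_1$ distance $\delta=2^{-p/100}$. Up-interpolation acts on ideal tokens exactly and does not increase this distance. Ideal and actual logits differ by $O(p\delta)$.

A query *selects* a set $\mathcal T$ of vectors if its ideal softmax gives mass at least $1-2^{-p/50}$ to positions whose ideal token is in $\mathcal T$. We then define its ideal output as $\sum_{y\in\mathcal T}\pi_y\,yW_V$, where $\pi$ is the actual softmax conditioned on these positions. If $y$ occurs $n_y$ times and $x$ is the ideal query, then
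$$\pi_y\propto n_y\exp\big(xSy^\top+O(p\delta)\big).\tag{4}$$

No $W_V$ writes to coordinate $0$, so that coordinate has no error. All rows of $W_V$ other than row $0$ have $\ell_1$ norm at most $1$, apart from the last layer, which Part 7 treats. A layer in which every query selects a set therefore adds $O(2^{-p/50})$ to the error. There are $O(p^2)$ layers, so the error stays below $\delta$.

From now on we describe ideal tokens. We use the following sufficient condition for selection: some member of $\mathcal T$ occupies a $4^{-p-2}$ fraction of the positions, and its logit exceeds all logits outside $\mathcal T$ by $2p$. The mass outside $\mathcal T$ is then at most $4^{p+2}e^{-2p}\le2^{-p/2}$.

**Part 3. Anchors.** Write $\bot=2$. In layers $k\le p+2$, use $S=27p\,I$ on coordinates $0,\dots,p+1$. Let $W_V$ send $e_0$ to $\frac{81}{25}e_k$ if $k\le p$, and to $e_\bot$ otherwise.

Each input token is a multiple of a basis vector, with coefficient at least $4/9$. The largest multiple of that vector present has coefficient at least $1$, and any smaller one is at most $5/6$ of it. There are at most $4^{p+2}$ tokens, so each token selects this largest multiple. Since $\frac{81}{25}\cdot\frac49\cdot\frac{25}{36}=1$, map $b$ of $X_{p+2}$ is the constant $e_b$ for every $b\le p$. The two younger maps equal $e_\bot$.

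Map $1$ is the *canvas*, and maps $2,\dots,p$ are *anchors*. In layer $k\ge p+3$, an anchor $j$ that has been preserved contributes $n_j=(2^{k-j}-4)^2$ tokens $e_j$. This is at least a $4^{-p-1}$ fraction of all tokens. Its remaining tokens are $\omega e_j$ with $25/36\le\omega\le5/6$.

**Part 4. Later layers.** In each later layer we choose a set $\mathcal D$ of anchors to *retire* and a *work term* $S'$ with entries $O(p)$. We use
$$xSy^\top=L_2\,x(\mathcal D\cup\{0,\bot\})\,y_\bot+L_1\sum_{j=2}^px_jy_j+xS'y^\top.$$
Here $L_1$ is a large constant multiple of $p+\|S'\|_\infty$, and $L_2$ is a large constant multiple of $L_1$.

Every canvas output before the last layer will be a probability vector. Either it is $e_\bot$, and we call its cell *dead*, or it vanishes at $\bot$ and has entries $O(1/w)$ on all anchors. Canvas inputs will vanish on $\mathcal D$. This has three consequences.

- A query with $x(\mathcal D\cup\{0,\bot\})\ge1/36$ selects $e_\bot$, because every other key has $y_\bot\le35/36$. This covers anchor $\bot$, retired anchors, maps $b>p$, and cells whose stencil contains a dead cell.
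- A token of any other anchor $j$ selects $e_j$, because every other key has $y_j\le5/6$. So these anchors are preserved.
- For the remaining canvas queries, the first term vanishes. The second term is $O(1)$, and it vanishes on keys supported away from the query.

We also need a *lookup*. Let $\mu$ be a linear map with bounded coefficients into a constant-dimensional space. Suppose each remaining canvas query has $\mu(x)=\omega\mu_\tau$, where $\omega\ge25/36$ and $\mu_\tau$ belongs to a fixed finite set of distinct probability vectors. Define the linear functionals
$$h_\sigma(x)=2\langle\mu(x),\mu_\sigma\rangle-\|\mu_\sigma\|_2^2\,\langle\mu(x),\mathbf 1\rangle .$$
On such a query, $h_\sigma(x)=\omega(\|\mu_\tau\|_2^2-\|\mu_\tau-\mu_\sigma\|_2^2)$. So $h_\tau(x)$ exceeds zero and every other $h_\sigma(x)$ by a constant.

Let $J_\sigma$ be disjoint nonempty sets of preserved anchors other than $\bot$, on which the canvas vanishes. Use the work term $L_0\sum_\sigma h_\sigma(x)\,y(J_\sigma)$, with $L_0$ a large multiple of $p$. The query then selects $\{e_j:j\in J_\tau\}$. By increasing $L_0$, this remains true after adding any given term with entries $O(p)$.

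**Part 5. Seeding.** We use three layers. Each uses its own $O(1)$ auxiliary anchors as keys and retires them.

In the first layer, the canvas tokens are $\omega e_1$. Put $\Delta=\lfloor\ln(n_3/n_p)\rfloor\in[p,2p]$, and use the work term $x_1\big(L_0(y_3+y_p)+\frac43\Delta y_p\big)$. The canvas selects $\{e_3,e_p\}$, and the mass on $e_p$ divided by the mass on $e_3$ is $\exp((\frac43\omega-1)\Delta+O(1))$. The factor $\frac43\omega-1$ equals $-2/27$ at the corners and is at least $1/9$ elsewhere. So corner cells select $e_3$ and all other cells select $e_p$. Let $W_V$ send $e_3$ to $e_{p+1}$ and $e_p$ to $e_1$.

In the second layer, each canvas token has the form $\omega(\chi e_{p+1}+(1-\chi)e_1)$. Count cells $(i,j)$ from the nearest corner. By (1), $\chi=\chi_i\chi_j$ with
$$6\chi_i=6,\,5,\,1,\,0,\,0,\dots$$
Use a lookup with $\mu(x)=(x_{p+1},x_1)$ and one anchor for each value of $\chi$. Let $W_V$ send that anchor to $\chi e_{p+1}+(1-\chi)e_1$.

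In the third layer, the tokens have the same form, now with
$$36\chi_i=36,\,35,\,31,\,26,\,10,\,5,\,1,\,0,\,0,\dots$$
Each of the nine products of one of $35,31,26$ with one of $10,5,1$ comes from exactly one unordered pair in this list. Hence a lookup identifies each cell of the block $\{1,2,3\}\times\{4,5,6\}$, up to the eight symmetries of the square. We make these $72$ cells live, as described next, and all other cells dead.

Index the $72w$ main anchors by $(\iota,\sigma,j)$, with bank $\iota\in\{0,1\}$, $\sigma\in\mathbb Z_6^2$ and $0\le j<w$. A *live* cell $a$ with bank $\iota$ and state $z$ holds
$$\sum_j\pi_j(z)\,e_{\iota,\ a\bmod6,\ j}.$$
In each of the eight blocks and its descendants, $a$ is measured after applying the corresponding symmetry. These symmetries commute with (1). The matrix $W_V$ of the third layer gives the live cells bank $0$ and state $0$.

**Part 6. One machine step.** A child will be live exactly when its stencil contains no dead cell. Border cells stay dead, since their parents are border cells. So the stencil of a live child consists of four live cells. Live cells that share an edge descend from the same block: this holds at seeding, and their parents are equal or share an edge. Thus each such stencil uses a single coordinate system.

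Let $\iota$ be the current bank. For $\alpha\in\mathbb Z_3^2$, let $\mu(x)_\alpha$ be the sum of the coordinates $x_{\iota,\tau,j}$ with $\tau\equiv\alpha\pmod3$. For a live child $2a+\beta$, this vector has weight $25/36$ at $a$ and weight $1/36$ at $a+2\beta-(1,1)$, modulo $3$. It therefore determines, and is determined by, $\sigma=(2a+\beta)\bmod6$. A lookup makes the child select $\{e_{1-\iota,\sigma,j}\}_j$.

Write $\alpha(\sigma)=a\bmod3$ and $\beta(\sigma)=\beta$. The four cells of a stencil have distinct residues modulo $3$. So the linear map
$$P_\sigma(x)_i=\tfrac{36}{25}\,w\sum_{\tau\equiv\alpha(\sigma)\ (\mathrm{mod}\ 3)}\big(x_{\iota,\tau,i}-x_{\iota,\tau,0}\big)$$
returns $E(z)$, where $z$ is the state of the parent. For step $t$, performed in layer $k$, add to the work term
$$\sum_{\sigma,j}y_{1-\iota,\sigma,j}\Big[(P_\sigma(x)A_t)_j+\Big(b_t(\beta(\sigma))_j-\ln\frac{n_{1-\iota,\sigma,j}}{4^k}\Big)\langle\mu(x),\mathbf 1\rangle\Big],$$
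with the logarithms rounded to $p$ binary places.

The first summand has column $\ell_1$ norms $O(p)$. The second has rank one and entries $O(p)$. The logarithms cancel the multiplicities in (4). After shifting all logits so that coordinate $0$ is zero, the child is live in bank $1-\iota$ and its state satisfies (3), because $O(p\delta)\le2^{-w/2}$.

If a cell and its eight neighbors are live, then by (1) each of its children has the same property. So all descendants of the center of a block are live. Taking the four children of a suitable descendant gives the third claim. The second claim holds because all live cells descend from $72$ of at least $4^p$ cells.

**Part 7. The last layer.** Let $H\in\mathbb R^{w\times d}$ consist of $w$ rows of a Hadamard matrix of order $d/2$, placed in the last $d/2$ columns. In step $s$, retire the bank $1-\iota$ and take $W_V=W'H$. Here $W'$ sends $e_{1-\iota,\sigma,j}$ to $e_j\in\mathbb R^w$, and all other basis vectors to $0$.

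By Part 2 applied to $W'$, each actual output is $x=\rho H$. The vector $\rho$ is within $\ell_1$ distance $\delta$ of $\pi(z^s)$ on live cells, and of $0$ elsewhere. Since $\rho=2xH^\top/d$, the maps $v(x)=\sum_j\rho_j$ and $F(x)_j=w(\rho_j-\rho_0)$ are linear, have coefficients $O(1)$, and vanish on $e_0$. Their errors are $O(w\delta)\le2^{-w/2}$, which proves the first claim. ∎

### B.3 Programming the Machine

*Proof of Lemma 4.6.* Take $w=200r$ and $\eta=2^{-\lceil\sqrt m\rceil}$. The noise in (3) is at most $\eta^{10}$. We store a vector $y$ of at most $w/3$ registers, each of magnitude $\mathrm{poly}(m)$, as $\eta y$. By (2), one machine step can copy or double coordinates with relative error $O(\|z\|_\infty)$, plus noise.

**Part 1. Quadratic steps.** A *quadratic step* replaces $y$ by an affine function of $(y,y\circ y)$ with dyadic coefficients of $O(\log m)$ bits. We implement it in $O(\sqrt m)$ machine steps.

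First write $z_j^+=E(z)_j$ and $z_j^-=-E(z)_j$ into two slots. Their sum is zero up to noise, and
$$(e^{z_j^+}-1)+(e^{z_j^-}-1)=\eta^2y_j^2\pm\eta^3\mathrm{poly}(m).$$
Next keep the first slot, and put the sum of the two $E$-values into the second. By (2), it now holds $\eta^2y_j^2\pm\eta^3\mathrm{poly}(m)$. Double the second slot $\log(1/\eta)$ times while copying the first. The state is then $\eta(y,y\circ y)\pm\eta^2\mathrm{poly}(m)$.

Finally, apply the affine map divided by a power of two $2^e=\mathrm{poly}(m)$ large enough to meet the column bound, and double $e$ times. The error in the registers is $\eta\,\mathrm{poly}(m)$.

**Part 2. Thresholds.** Let $y$ be an integer with $|y|\le Y$, where $Y=\mathrm{poly}(m)$ is a power of two. Start from $x=\frac12+\frac{2y-1}{8Y}$ and iterate $x\mapsto3x^2-2x^3$. While $|x-\frac12|\le\frac14$, this distance grows by a factor at least $11/8$. Afterwards, three times the distance to $\{0,1\}$ is at most $3/4$, and each iteration replaces it by at most its square.

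So $O(\log m)$ iterations give $\mathbf 1[y>0]$ to error $2^{-m}$. Each iteration takes two quadratic steps and three registers, because $4x^3=(x+x^2)^2-(x-x^2)^2$. Many registers can be thresholded in parallel.

**Part 3. Circuits.** Pack one circuit layer into $w/100$ integer registers with $b$ bits each. The number $b$ is mild, so $2^b\le m$. We can read the bits of all registers in parallel, from the top down, by $b$ rounds of thresholding and subtraction.

To compute the gates stored at bit position $i$ of the next layer, read a copy of the current layer in this way. Accumulate the weighted sums of those gates, threshold them, and add $2^i$ times the results to the output registers. One circuit layer thus takes $O(b^2)$ affine or threshold operations on five vectors of $w/100$ registers. One further reading produces the $2r=w/100$ integers $\Psi(u)$, after which we clear the other registers.

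In total there are at most $m^{0.4}$ operations, and hence $O(m^{0.4}\log m)$ quadratic steps.

**Part 4. Assembly.** In the first $\lceil m/2\rceil$ machine steps, copy the registers and use $b_t$ to add the bits of $\beta_t$ at their packed positions. This loads a string $u\in\{0,1\}^m$ with error $\eta\,\mathrm{poly}(m)$. Then run Part 3.

Each quadratic step is $\mathrm{poly}(m)$-Lipschitz within distance $1$ of its exact input. By induction, all register errors are at most $\eta\,2^{O(m^{0.4}\log^2m)}\le\sqrt\eta$. Finally, double $\log(\kappa/\eta)$ times. The relative errors in (2) form a geometric series with sum $O(\kappa M)$. So every run stays in $[-1,1]^w$ and ends with
$$E(z^s)=\kappa\Psi(u)\pm O(\kappa^2M^2)$$
on the output registers. The number of steps is $s=m/2+O(m^{0.9}\log m)$.

Apply Lemma B.1, and restrict $F$ to the output registers. This uses $m/2+o(m)$ layers. After the next up-interpolation, call a token active if its stencil contains a live cell. Let $\omega_x$ be the total weight of those cells, and let $f_x$ be the weighted average of their vectors $\Psi(u)$. The first two claims of Lemma B.1 give the error bounds and the count in Definition 4.5. Every $2\times2$ square of cells is a stencil, so the third claim shows that every $\Psi(u)$ occurs as some $f_x$. ∎

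## C Detection

*Proof of Lemma 4.7.* Let $N=2^{m+o(m)}$ be the number of tokens after the prefix. Split $F$ into its two halves $F',F''$, and put $s_{xy}=\langle F'(x),F''(y)\rangle$ and $s_0=\kappa^2\lambda$. Call a pair of tokens *active* if both tokens are active.

**Part 1. Scores.** Every token has $\|F(x)\|_\infty\le1$, so inactive pairs have $|s_{xy}|\le r2^{-r}$. For an active pair, $s_{xy}$ is $\kappa^2\omega_x\omega_y$ times a convex combination of the numbers $\langle\phi_u,\psi_{u'}\rangle$, up to error $O(r\kappa^3M^3)\le s_0/10^4$.

Let $s_*$ be the least active score. Since $\omega_x\omega_y\ge1/1296$, we always have $s_*\ge s_0/2000$. If $\mu=\lambda$, then $s_*\le2s_0$. If $\mu\ge10^5\lambda$, then $s_*\ge70s_0$.

For rational $\theta\in[\frac12,1]$, append a layer with logits $-\theta s_{xy}$ and values $v(y)$. It is $O(1)$-bounded. Follow it by a layer with zero logits, which averages the up-interpolated outputs. The result is
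$$G(\theta)=\sum_x\nu_x\frac{\sum_yv(y)e^{-\theta s_{xy}}}{\sum_ye^{-\theta s_{xy}}}.$$
Each token has total up-interpolation weight in $[16/9,4]$, and the next layer has $4N+1$ tokens. Hence $1/(3N)\le\nu_x\le1/N$. We use the same formula to define $G$ for complex $\theta$.

**Part 2. Large $\theta$ reveals the answer.** Define $G_0$ by deleting the active pairs from the numerators and denominators of $G$. If $|\theta|\le2^{r/2}$, each inactive pair has $|e^{-\theta s_{xy}}-1|\le1/9$. Each row has at least $0.9N$ inactive pairs. If also $\mathrm{Re}\,\theta\ge0$, each active term has modulus at most $1$.

So the denominators of $G_0$ on this disk, and those of $G$ on its closed right half, have real part at least $0.7N$. On these sets the two functions are analytic and bounded by $2$.

Now let $\theta\in[0,2^{r/2}]$. Only active rows differ between $G$ and $G_0$. In such a row, the quotient $g_x$ in $G_0$ is an average of inactive values, so $|g_x|\le2^{-r}$. The difference of the two quotients is
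$$\frac{\sum_{y\ \mathrm{active}}(v(y)-g_x)e^{-\theta s_{xy}}}{\sum_ye^{-\theta s_{xy}}}.$$
Here $v(y)-g_x\in[1/40,2]$, and the denominator lies in $[0.7N,1.2N]$. Therefore
$$\frac{e^{-\theta s_*}}{150N^2}\le G(\theta)-G_0(\theta)\le e^{-\theta s_*}.\tag{5}$$

We remove the unknown $G_0$ by a finite difference. Put $\theta_*=\lceil10^4\ln N/s_0\rceil$, which is mild and at least $2$. Put $\epsilon_*=e^{-3\theta_*s_0}=2^{-\Theta(m)}$, and choose $h=O(m/r)$ with $2^{-rh/4}\le\epsilon_*$. Define
$$\Sigma=\sum_{l=0}^h(-1)^l\tbinom hl\,G\big((l+1)\theta_*\big).$$

By Cauchy's estimate for the $h$-th derivative, the contribution of $G_0$ to $\Sigma$ has magnitude at most $2(2h\theta_*2^{-r/2})^h\le\epsilon_*$. Let $D=e^{-\theta_*s_*}\le N^{-5}$. By (5), the terms of $G-G_0$ with $l\ge1$ contribute at most $2^hD^2$ in magnitude. So the contribution of $G-G_0$ lies in $[D/(300N^2),2D]$.

It follows that $\Sigma\ge10\epsilon_*$ if $s_*\le2s_0$, and $\Sigma\le2\epsilon_*$ if $s_*\ge70s_0$. It therefore suffices to compute $G(\theta^\circ)$ to error $2^{-h}\epsilon_*=2^{-O(m)}$ at $h+1$ mild integers $\theta^\circ\ge2$.

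**Part 3. Extrapolation from small $\theta$.** The function $f(z)=G(\theta^\circ(1-z))$ is analytic and bounded by $2$ on the closed unit disk. For $1\le l\le J$, put $\theta_l=\frac12+\frac l{2J}$ and $z_l=1-\theta_l/\theta^\circ$. The Blaschke product
$$\mathcal B(z)=\prod_{l=1}^J\frac{z-z_l}{1-z_lz}$$
has modulus $1$ on the unit circle. The residue theorem for $f(z)/(z\mathcal B(z))$ gives
$$\Big|f(0)+\sum_{l=1}^J\frac{\mathcal B(0)}{z_l\mathcal B'(z_l)}f(z_l)\Big|\le2|\mathcal B(0)|\le2e^{-J/(2\theta^\circ)}.$$
We have $|\mathcal B(0)/z_l|\le1$ and
$$|\mathcal B'(z_l)|\ge\prod_{j\ne l}|z_l-z_j|=\frac{(l-1)!\,(J-l)!}{(2J\theta^\circ)^{J-1}}\ge(4e\theta^\circ)^{-J}.$$

Take $J=O(m\theta^\circ)$ sufficiently large. The coefficients are explicit rationals. So it suffices to know each $G(\theta_l)$ to $t_*$ binary places, where $t_*$ is $m$ times a mild factor.

**Part 4. Many digits from constant error.** Fix $y=G(\theta_l)$. Choose disjoint sets $I_1,I_2$ of $d/4$ coordinates, neither containing $0$. Let the first layer of Part 1 write its value to every coordinate in $I_1$. Let the averaging layer preserve these coordinates and send $e_0$ to $\mathbf 1_{I_2}$. Every output token is then exactly $y\mathbf 1_{I_1}+y'\mathbf 1_{I_2}$, where $y'=1/(4N+1)$.

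All further layers have zero logits and send $e_0$ to $0$. Up-interpolation followed by averaging multiplies $(y,y')$ by a known rational in $[1/3,1]$. Each number is stored $d/4$ times. So one layer with weights $O(1)$ can apply to $(y,y')$, exactly, any rational $2\times2$ matrix with entries of magnitude at most $d/4$. We first raise $y'$ to $1$ in $O(m/\log d)$ layers.

Suppose we know an integer $a$ with $|2^ty-a|\le2$. Initially $t=a=0$. Put
$$t_i=\min\{t,\ i\log(d/4)\},\qquad a_i=\lfloor a2^{t_i-t}\rfloor,\qquad y_i=2^{t_i}y-a_i .$$
Then $|y_i|\le3$, $|a_0|\le5$, and
$$y_{i+1}=2^{t_{i+1}-t_i}y_i-\big(a_{i+1}-2^{t_{i+1}-t_i}a_i\big).$$
The last bracket is an integer in $[0,d/4)$. Hence $O(1+t/\log d)$ layers, all $O(1)$-bounded, output $2^ty-a$.

Query this output to error $1/2$, add $a$, double, and round. This gives an integer within $2$ of $2^{t+1}y$. Repeating $t_*+1$ times determines $y$ to error $2^{-t_*}$. Since $\log d=\Theta(\log m)$ and $t_*/m$ is mild, each query adds only $o(m)$ layers to the prefix. Thus $n=2^{m/2+o(m)}$, and there are $\mathrm{poly}(m)$ queries in all.

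**Part 5. Stages 2 and 3.** So far we have queried the transformer, whose output tokens are all equal. For the full model, let the Stage 2 convolution copy a coordinate in $I_1$ to the first channel, with central weight $1/K$. Let every decoder convolution copy the first channel. Let every decoder attention layer have zero logits and $W_V=I$.

A fixed output entry is then $\nu$ times the queried number, where $\nu$ depends only on $n$ and the architecture. Each up-interpolation has total weight at most $1$ and central weight $4/9$. So $\nu\in[(4/9)^{O(1)},1]$. It is a rational of $O(\log n)$ bits and can be computed in time $n^{2+o(1)}$. Dividing the Stage 2 weight by $\nu$ makes this entry equal to the queried number, and the model stays $O(1)$-bounded. ∎
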